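\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Sharp thresholds for non-minimaxity of estimators debiased on shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of $X\sim\mathcal N_p(\theta,I_p)$, $p\ge3$, is to be estimated with quadratic loss.
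Maruyama and Takemura proved, under regularity conditions, that a spherically symmetric shrinkage estimator which equals $X$ outside a ball is not minimax.
We show that much less debiasing already destroys minimaxity, and we find the threshold.
No estimator other than $X$, of whatever form, is minimax if it equals $X$ on the shell $r<\|x\|<r+c\sqrt{\log r}$ for arbitrarily large $r$, where $c$ exceeds an explicit constant $c_p$.
For every $c<c_p$, a smooth minimax estimator of this kind exists.
Among estimators which only shrink, the threshold is $\sqrt{2(p-2)}<c_p$, and we give a sharp criterion which allows general positions and widths of the shells.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $X\sim\mathcal N_p(\theta,I_p)$ is observed and that an estimate $\hat\theta$ of $\theta$ incurs the loss $\|\hat\theta-\theta\|^2$.
Write an arbitrary estimator as $X+g(X)$, with $g:\RR^p\to\RR^p$ measurable.
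Since $X$ is minimax and its risk is identically $p$, the estimator is minimax exactly when
\begin{equation}\label{eq:Delta}
\Delta_g(\theta)=\EE_\theta\bigl[\|X+g(X)-\theta\|^2\bigr]-p
\end{equation}
is nonpositive for all $\theta$.
We call the estimator, or $g$, \emph{nontrivial} unless $g=0$ almost everywhere.
For $p\le2$, $X$ is admissible \citep{Stein1956}, and strict convexity of the loss rules out nontrivial minimax estimators.
We therefore assume $p\ge3$.

The classical nontrivial minimax estimators of \citet{Stein1956}, \citet{JS1961} and \citet{Baranchik1970} have the form
\begin{equation}\label{eq:phi}
\hat\theta_\phi(X)=\Bigl(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\Bigr)X .
\end{equation}
By the identity of \citet{Stein1974}, the risk difference \eqref{eq:Delta} of $\hat\theta_\phi$ is, for regular $\phi$, the expectation of $\hat\Delta_\phi(\|X\|^2)$, where
\begin{equation}\label{eq:sure}
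\hat\Delta_\phi(t^2)=-t^{1-p}\bigl\{2F'(t)-t^{1-p}F(t)^2\bigr\},\qquad F(t)=t^{p-2}\phi(t^2).
\end{equation}
Minimaxity is usually established through $\hat\Delta_\phi\le0$; see \citet{EM1976}.
That inequality makes $F$ nondecreasing, so it never allows $\phi$ to return to zero after being positive.
It is, however, only a sufficient condition.

Motivated by SCAD \citep{FanLi2001} and MCP \citep{Zhang2010}, \citet{MT2024} studied factors $\phi$ which do return to zero. Their \emph{debiased shrinkage estimators} are those with
\begin{enumerate}[label=\textbf{DS.\arabic*},leftmargin=*]
\item\label{ds1} $\phi$ has a bounded weak derivative;
\item\label{ds2} there is $w_0>0$ such that $0<\phi(w)\le w$ for $0<w<w_0$ and $\phi(w)=0$ for $w\ge w_0$.
\end{enumerate}
Their main theorem states that such an estimator is not minimax if, as $w\nearrow w_0$, either $\limsup\phi'(w)<0$, or $\phi'(w)\to0$ and $(w_0-w)\phi'(w)/\phi(w)$ stays between two negative constants.
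This is the closest earlier result, and we know of no later strengthening of it.
Other work on the risk near infinity includes the sufficient conditions for tail minimaxity of \citet{Berger1976} and the necessary condition for admissibility of \citet{Brown1980}.

If $g$ vanishes on the whole exterior of a ball, the regularity conditions can be removed by the familiar calculation with the flat prior: for square integrable $g$ with bounded support, Fubini's theorem gives $\int\Delta_g(\theta)\rd\theta=\int\|g(x)\|^2\rd x$.
This leaves open how much debiasing is compatible with minimaxity, because an estimator which resumes shrinking further out may repair the damage.
In this paper we put
\[
S_c(r)=\bigl\{x\in\RR^p:\ r<\|x\|<r+c\sqrt{\log r}\bigr\}
\]
and replace the form \eqref{eq:phi}, \ref{ds1}, \ref{ds2} and the conditions at $w_0$ by the single assumption
\begin{enumerate}[label=\textbf{SH}$(c)$,leftmargin=*]
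\item $g=0$ almost everywhere on $S_c(r_k)$, $k=1,2,\dots$, for some sequence $r_k\to\infty$.
\end{enumerate}
The shells may be arbitrarily sparse, and \ref{ds2} implies \textbf{SH}$(c)$ for every $c$.
We prove that nontrivial minimax estimators with \textbf{SH}$(c)$ do not exist for $c>c_p$ and do exist for $c<c_p$, where
\begin{equation}\label{eq:cp}
c_p=\frac2\pi\Bigl(\sqrt{p-1}+1+\eta_p\arctan\eta_p\Bigr)
\end{equation}
and $\eta_p$ is the positive root of
\begin{equation}\label{eq:etap}
\eta+(\eta^2-1)\arctan\eta=\pi(p-2).
\end{equation}
For example, $c_3\approx2.56$, $c_4\approx3.30$ and $c_5\approx3.89$.
For estimators which only shrink, in the sense that $x^\T g(x)\le0$, the threshold is the smaller number $\sqrt{2(p-2)}$.

The paper proceeds as follows.
Section \ref{sec:tail} determines, on the exponential scale, how large the Gaussian convolution of a function supported on a half-line can be beyond that half-line. The constant $c_p$ comes from this problem.
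Section \ref{sec:review} reviews the facts about minimax estimators which we need.
Section \ref{sec:main} derives the threshold for general estimators, Theorem \ref{thm:main}, and the criterion for estimators which only shrink, Theorem \ref{thm:shrink}.

\section{Tail behavior of a Gaussian convolution}\label{sec:tail}
Let $f_d$ be the standard normal density on $\RR^d$, and $f=f_1$.
On $\HH=\{z:\re z>0\}$ define, with the principal branch of $\arctan$,
\begin{equation}\label{eq:psi}
\psi(z)=\frac{z+(1+z^2)\arctan z}{\pi},\qquad W(z)=\psi(z)-\frac{z^2}2 .
\end{equation}
On $[0,\infty)$ we have $\psi(0)=0$, and $\psi'(\eta)=(2/\pi)(1+\eta\arctan\eta)$ increases strictly from $2/\pi$.
The left side of \eqref{eq:etap} equals $\pi\{\eta\psi'(\eta)-\psi(\eta)\}$ and increases strictly from $0$ to $\infty$.
Thus $\eta_p$ is well defined, and with $b_p=\psi'(\eta_p)$,
\begin{equation}\label{eq:bp}
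b_p\eta_p-\psi(\eta_p)=p-2,\qquad c_p=\frac2\pi\sqrt{p-1}+b_p .
\end{equation}

The first theorem is proved by comparison with an outer function, a classical method \citep{Koosis1988}.
Bounds in the same spirit for other extrapolation problems are given by \citet{DT2019} and \citet{BDM2019}.
Throughout, $n$ is a real parameter.

\begin{thm}\label{thm:upper}
Let $\lambda$ be a bounded measurable function vanishing on $(0,\infty)$, and let $h=\lambda*f$. For $n\ge1$ put
\[
N=\int_{-\infty}^{2n}e^{\min(x,0)}|h(x)|\rd x+e^{-n^2/2}\int_{-\infty}^0e^t|\lambda(t)|\rd t .
\]
Then, for all $\eta>0$ and $x\ge0$,
\[
|h(x)|\le N\exp\{n^2\psi(\eta)-n\eta x+(\eta+3)n\}.
\]
\end{thm}

\begin{proof}
For $\re z\ge0$ let
\[
\Lambda(z)=\int\lambda(t)e^{(z+1)t}\rd t,\qquad
H(z)=\int h(x)e^{(z+1)x}\rd x=\Lambda(z)e^{(z+1)^2/2}.
\]
The function $\Lambda$ is analytic on $\HH$, continuous on its closure, and bounded by $e^{n^2/2}N$.
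For $t\le0$,
\[
\int_{2n}^\infty e^xf(x-t)\rd x=e^{t+1/2}\int_{2n}^\infty f(x-t-1)\rd x\le e^{t+1/2-n^2/2}.
\]
Hence $|H(iy)|\le\int e^x|h(x)|\rd x\le e^{2n}N$. Together the two bounds give
\[
|\Lambda(iy)|\le e^{2n}N\exp\{\min(y^2,n^2)/2\}.
\]
By Part \ref{psi1} of Lemma \ref{lem:psi} below, $\Lambda(z)\exp\{-n^2W(z/n)\}$ is bounded on $\HH$ and has modulus at most $e^{2n}N$ on the imaginary axis.
The Phragm\'en--Lindel\"of principle extends the latter bound to $\HH$.
By Part \ref{psi2} of the same lemma,
\begin{align*}
|H(n\eta+iy)|&\le Ne^{2n+n\eta+1/2}\exp\{n^2\re\psi(\eta+iy/n)\}\\
&\le Ne^{2n+n\eta+1/2}\exp\{n^2\psi(\eta)-(y^2-n^2)_+/2\}.
\end{align*}
Since $\int\exp\{-(y^2-n^2)_+/2\}\rd y\le2n+\sqrt{2\pi}\le2\pi e^{n-1/2}$, Fourier inversion yields
\[
|h(x)|e^{(n\eta+1)x}\le N\exp\{n^2\psi(\eta)+(\eta+3)n\}.\qedhere
\]
\end{proof}

The next theorem shows that the exponent $\psi$ can be approached, even by nonnegative $h$.
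We obtain nonnegativity by squaring, as in the Chebyshev--Markov--Stieltjes inequalities \citep{Akhiezer1965}.
For $\tau>0$ let
\[
\psi_\tau(\eta)=\psi(\tau+\eta)-\psi(\tau)-\tau\eta,\qquad\eta>-\tau .
\]
For each $\eta\ge0$, $\psi_\tau(\eta)\to\psi(\eta)$ and $\psi_\tau'(\eta)\to\psi'(\eta)$ as $\tau\to0$.

\begin{thm}\label{thm:lower}
Fix $\tau>0$. For all large $n$ there is $\lambda_n\in C^1(\RR)$, supported in $[-n^2,0]$, such that $h_n=\lambda_n*f$ is a probability density and
\begin{gather}
\sup\bigl(|\lambda_n|+|\lambda_n'|\bigr)\le n^{-5}e^{n^2/2},\qquad \sup h_n\le e^{o(n^2)},\label{eq:size}\\
\int e^{n\eta x}h_n(x)\rd x=\exp\{n^2\psi_\tau(\eta)+o(n^2)\}\quad\text{for each fixed }\eta>-\tau.\label{eq:mgf}
\end{gather}
\end{thm}

\begin{proof}
Let $P(z)=(1+z)^{-3}\exp\{(n^2/2)W(2z/n)\}$. By Lemma \ref{lem:psi}, $|P(z)|\le e^{n^2/4}|1+z|^{-3}$ for $\re z\ge0$. Therefore
\[
\mu(t)=\frac1{2\pi}\int P(iy)e^{-iyt}\rd y
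\]
is a real $C^1$ function with $|\mu|+|\mu'|\le Ce^{n^2/4}$.
By Cauchy's theorem, $\mu(t)e^{\xi t}=(2\pi)^{-1}\int P(\xi+iy)e^{-iyt}\rd y$ for every $\xi>0$.
The right side is bounded uniformly in $\xi$, so $\mu=0$ on $(0,\infty)$. By inversion, $\int\mu(t)e^{zt}\rd t=P(z)$ on $\HH$.
Thus $u=\mu*f*f$ satisfies
\[
\int u(x)e^{zx}\rd x=P(z)e^{z^2}=(1+z)^{-3}\exp\{(n^2/2)\psi(2z/n)\}.
\]
Fix $\eta>0$. On the line $\re z=n\eta/2$, the modulus of this function is at most $|1+z|^{-3}e^{n^2\psi(\eta)/2}$ by Part \ref{psi2} of Lemma \ref{lem:psi}. It is at least $e^{n^2\psi(\eta)/2-O(n)}$ when $|\im z|\le1$.
Fourier inversion and Plancherel's theorem give
\begin{equation}\label{eq:u}
\sup_xe^{n\eta x}u(x)^2\le Ce^{n^2\psi(\eta)},\qquad
\int e^{n\eta x}u(x)^2\rd x=e^{n^2\psi(\eta)+o(n^2)}.
\end{equation}

Next we truncate. Take a smooth $\chi:\RR\to[0,1]$ which is $0$ on $(-\infty,-1]$ and $1$ on $[-1/2,\infty)$, and put $\tilde\mu(t)=\chi(t/n^2)\mu(t)$ and $\tilde u=\tilde\mu*f*f$.
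The function $e^{n\eta x/2}(u-\tilde u)(x)$ is the convolution of $e^{n\eta t/2}(\mu-\tilde\mu)(t)$ with $e^{n\eta t/2}(f*f)(t)$.
The first factor has $L^2$ and $L^\infty$ norms at most $\exp\{-\eta n^3/4+O(n^2)\}$, and the second has $L^1$ norm $e^{n^2\eta^2/4}$.
Hence \eqref{eq:u} holds for $\tilde u$ as well.

The identity $(f*f)(y-v)\,(f*f)(y+v)=f(y)f(v)/2$ shows that
\[
\tilde u^2=\lambda*f,\qquad\text{where }\ \lambda(t)=\int\tilde\mu(t+v)\tilde\mu(t-v)f(v)\rd v .
\]
This $\lambda$ is $C^1$, is supported in $[-n^2,0]$, and satisfies $|\lambda|+|\lambda'|\le Ce^{n^2/2}$.
The convolution of $e^{n\tau t}\lambda(t)$ with $f$ is the nonnegative function
\[
e^{-n^2\tau^2/2}\,e^{n\tau(x+n\tau)}\,\tilde u(x+n\tau)^2,
\]
whose integral is $Z_n=\exp\{n^2W(\tau)+o(n^2)\}$ by \eqref{eq:u}.
Set $\lambda_n(t)=e^{n\tau t}\lambda(t)/Z_n$.
The first bound in \eqref{eq:size} holds because $W(\tau)>0$.
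The second bound and \eqref{eq:mgf} follow from \eqref{eq:u} at $\tau$ and at $\tau+\eta$, respectively.
\end{proof}

With these densities as test functions, flatness of a normal mixture to the left of a point constrains the mixing measure to the right of that point.

\begin{cor}\label{cor:mix}
For a finite measure $\Pi$ on $\RR$, let $m=\Pi*f$ and
\[
\beta=e^{n^2/2}\sup_{-2n^2\le t\le0}|m(t)-m(0)|.
\]
The following statements hold for all $n$ beyond a bound which does not depend on $\Pi$.
\begin{enumerate}
\item\label{mix1} If $0<b<b_p$, then, for some $\epsilon>0$ depending only on $b$ and $p$,
\[
\Pi([-n^2/2,\,bn])\le e^{(p-2-\epsilon)n^2}\{m(0)+\beta\}.
\]
\item\label{mix2} If $0<a<2/\pi$ and $\epsilon>0$, then, for all $L\in[n^{1/2},n^{3/2}]$,
\[
m(0)\le\beta+e^{\epsilon n^2}\Pi([an,\,n^{3/2}])+m(L).
\]
\end{enumerate}
\end{cor}

\begin{proof}
For Part \ref{mix1}, choose $\eta\in(0,\eta_p)$ with $\psi'(\eta)>b$. Then $\eta\psi'(\eta)-\psi(\eta)<p-2$.
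By continuity there are $\tau,\delta,\epsilon>0$ such that $x_0=\psi_\tau'(\eta)$ satisfies
\[
x_0-\delta>b,\qquad\eta(x_0+\delta)-\psi_\tau(\eta)\le p-2-2\epsilon .
\]
Let $B=[(x_0-\delta)n,(x_0+\delta)n]$. We use exponential tilting, as in the proof of the G\"artner--Ellis theorem \citep{DZ1998}.
By \eqref{eq:mgf} and Markov's inequality, the probability density proportional to $e^{n\eta x}h_n(x)$ gives the two sides of $B$ masses at most
\[
\exp\bigl[n^2\{\psi_\tau(\eta\pm\zeta)-\psi_\tau(\eta)\mp\zeta x_0-\zeta\delta+o(1)\}\bigr].
\]
These tend to zero for a small fixed $\zeta>0$. Consequently
\[
\int_Bh_n\ge e^{-n^2\eta(x_0+\delta)}\int_Be^{n\eta x}h_n(x)\rd x\ge e^{-(p-2-2\epsilon)n^2-o(n^2)}.
\]
If $x\in[-n^2/2,bn]$ and $n$ is large, then $[x,x+n^2]\supset B$. Since $h_n\ge0$, $\int\lambda_n=1$ and $\int|\lambda_n|\le e^{n^2/2}$,
\begin{align*}
\Pi([-n^2/2,bn])\int_Bh_n&\le\int_0^{n^2}\!\!\int h_n(x+v)\,\Pi(\mathrm dx)\rd v\\
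&=\int_0^{n^2}\!\!\int\lambda_n(t)m(t-v)\rd t\rd v\le n^2\{m(0)+\beta\}.
\end{align*}
Part \ref{mix1} follows.

For Part \ref{mix2}, choose $\tau$ with $\psi_\tau'(0)>a$, and then $\eta\in(-\tau,0)$ with $\psi_\tau(\eta)/\eta>a$.
By Jensen's inequality and \eqref{eq:mgf}, the mean of $h_n$ is at least $n\psi_\tau(\eta)/\eta-o(n)\ge an+1$.
Integration by parts gives
\[
(x-an)h_n(x)=(\bar\lambda*f)(x),\qquad\bar\lambda(t)=(t-an)\lambda_n(t)-\lambda_n'(t).
\]
Thus $\int\bar\lambda\ge1$, while $\int|\bar\lambda|\le e^{n^2/2}$ by \eqref{eq:size}. It follows that
\[
m(0)\le\beta+\int\bar\lambda(t)m(t)\rd t=\beta+\int(x-an)h_n(x)\,\Pi(\mathrm dx).
\]
The last integrand is nonpositive for $x<an$, and is at most $e^{\epsilon n^2}$ on $[an,n^{3/2}]$ by \eqref{eq:size}.
For $x>n^{3/2}$ it is at most
\[
e^{n^2/2}f(x)=e^{n^2/2-L(x-L/2)}f(x-L)\le f(x-L),
\]
and $\int f(x-L)\,\Pi(\mathrm dx)=m(L)$.
\end{proof}

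It remains to verify the properties of \eqref{eq:psi} used above.

\begin{lemma}\label{lem:psi}
The functions $W$ and $\psi$ have the following properties.
\begin{enumerate}
\item\label{psi1} $W$ is bounded and analytic on $\HH$ and extends continuously to its closure. Moreover, $\re W(iy)=\min(y^2,1)/2$, and $0<\re W<1/2$ on $\HH$.
\item\label{psi2} $\re\psi(\eta+iy)\le\psi(\eta)-(y^2-1)_+/2$ for $\eta>0$ and $y\in\RR$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factor $1+z^2$ makes $\psi$ continuous at the logarithmic singularities $\pm i$ of $\arctan$.
Since $\arctan z+\arctan(1/z)=\pi/2$ on $\HH$,
\[
W(z)=\frac12+\frac{z-(1+z^2)\arctan(1/z)}\pi\to\frac12\qquad(|z|\to\infty).
\]
The boundary value of $\re\arctan z$ at $iy$ is $0$ for $|y|<1$ and $\pi/2$ for $|y|>1$.
This gives $\re W(iy)$, and the maximum principle completes Part \ref{psi1}.

If $z$ is in the open first quadrant, then $(1+iz)/(1-iz)$ is in the upper half of the unit disc. So $\arctan z=(2i)^{-1}\log\{(1+iz)/(1-iz)\}$ is in the first quadrant too, and $\im\psi'(z)=(2/\pi)\im(z\arctan z)>0$.
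Thus the even function $y\mapsto\re\psi(\eta+iy)$ decreases for $y>0$ and is at most $\psi(\eta)$.
By Part \ref{psi1} it is also at most $(1+\eta^2-y^2)/2\le\psi(\eta)-(y^2-1)/2$.
\end{proof}

\section{Review of basic properties of minimax estimators}\label{sec:review}
The arguments of this section are standard, and we record them in the form in which they will be used.
Let $\GG$ be the set of all $g$ with $\Delta_g\le0$, let $\Sph$ be the unit sphere of $\RR^p$, and let $e_1$ be the first coordinate vector.

For $g\in\GG$, the triangle inequality gives $\EE_\theta\|g(X)\|^2\le4p$. In particular, the integrals of $\|g\|^2$ over unit balls are uniformly bounded. Expanding the square,
\begin{equation}\label{eq:conv}
\Delta_g=\|g\|^2*f_p+2\dv(g*f_p).
\end{equation}
If $\Pi$ is a finite prior with marginal density $m=\Pi*f_p$, then for any $g$ with $\int\|g\|^2m<\infty$ we have, as in \citet{Brown1971},
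\begin{equation}\label{eq:bayes}
\int\Delta_g\rd\Pi=\int\bigl(\|g\|^2m-2g^\T\nabla m\bigr)\rd x .
\end{equation}
Take $g\in\GG$ and $\Pi=\mathcal N_p(0,r^2I_p)$, and use $2g^\T\nabla m\le\|g\|^2m/2+2\|\nabla m\|^2/m$. This gives
\[
\int|\Delta_g|\rd\Pi+\frac12\int\|g\|^2m\rd x\le\frac{2p}{1+r^2}.
\]
For $r\ge1$, both densities are at least a constant multiple of $r^{-p}$ on the ball of radius $r$. Hence, with $C$ depending only on $p$,
\begin{equation}\label{eq:apriori}
\int_{\|x\|\le r}\bigl\{|\Delta_g(x)|+\|g(x)\|^2\bigr\}\rd x\le Cr^{p-2}\qquad(g\in\GG,\ r\ge1).
\end{equation}

By invariance and Jensen's inequality, $\GG$ is closed under averaging over orthogonal transformations and over translations.
The Haar average $\bar g(x)=\int O^\T g(Ox)\rd O$ yields an estimator of the form \eqref{eq:phi}, in which $\phi(t^2)$ is the mean of $-x^\T g(x)$ over $\|x\|=t$.
If $g\in\GG$ is nontrivial, then so is $\bar g$, because
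\[
2\EE_0[X^\T\bar g(X)]=2\EE_0[X^\T g(X)]\le-\EE_0\|g(X)\|^2<0 .
\]
Let $\kappa$ be a smooth, spherically symmetric probability density with sufficiently small support.
Then $\kappa*\bar g\in\GG$ is still nontrivial and orthogonally equivariant, and has bounded derivatives of all orders.
Its factor $\phi$ satisfies \ref{ds1}, since $\phi'(t^2)=-\{G(t)/t+G'(t)\}/2$, where $G(t)=e_1^\T(\kappa*\bar g)(te_1)$ and $G(0)=0$.

The bias of a minimax $\hat\theta_\phi$ can be written as $-M(\|\theta\|)\theta/\|\theta\|^p$.
By \eqref{eq:conv} and Jensen's inequality, $2M'(t)\ge t^{1-p}M(t)^2$. This is the information inequality argument of \citet{HL1951} and \citet{Stein1956}.
If $M>0$ on $(0,\infty)$, integration of $(-1/M)'\ge t^{1-p}/2$ up to infinity gives
\begin{equation}\label{eq:flux}
M'(t)\ge0,\qquad M(t)\le2(p-2)t^{p-2}.
\end{equation}

For $\omega\in\Sph$, the function $t\mapsto f_p(t\omega-\theta)$ is a positive multiple of $f(t-\omega^\T\theta)$.
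Hence the restriction of a marginal density to a line through the origin is a univariate normal mixture.
By H\"older's inequality, every such mixture $Q$ satisfies
\begin{equation}\label{eq:holder}
Q(t)\le Q(t_0)^\alpha Q(t_1)^{1-\alpha}e^{(t-t_0)(t_1-t)/2},\qquad t=\alpha t_0+(1-\alpha)t_1,\quad0<\alpha<1 .
\end{equation}

Finally we need a converse to the method of \citet{Blyth1951}. It is a version of the separation argument of \citet{Stein1955}, with the estimator constrained to equal $X$ off a given set.

\begin{lemma}\label{lem:dual}
Let $A\subset\RR^p$ be a Borel set and let $\gamma>0$. Suppose that
\[
\int_A\frac{\|\nabla m\|^2}{m}\rd x\ge\gamma\,\Pi(\{0\}),\qquad m=\Pi*f_p,
\]
for every nonzero finite measure $\Pi$ with finite support. Then some nontrivial $g\in\GG$ vanishes off $A$.
\end{lemma}

\begin{proof}
Let $\theta_0=0,\theta_1,\dots$ be distinct points which are dense in $\RR^p$. Put $y_0^*=-\gamma$ and $y_i^*=0$ for $i\ge1$.
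For fixed $j$, consider the vectors $(y_0,\dots,y_j)$ such that $y_i\ge\Delta_g(\theta_i)$ for all $i\le j$, for some $g$ vanishing off $A$. They form a convex, upward closed set.
If $(y_0^*,\dots,y_j^*)$ were outside its closure, strict separation would give a nonzero measure $\Pi$ on $\{\theta_0,\dots,\theta_j\}$ with $\inf_g\int\Delta_g\rd\Pi>-\gamma\Pi(\{0\})$.
By \eqref{eq:bayes}, the choice $g=1_A\nabla m/m$ contradicts this.

Hence there are $g_j$, vanishing off $A$, with $\Delta_{g_j}(\theta_i)\le y_i^*+1/j$ for $i\le j$.
They are bounded in $L^2(f_p)$.
By weak compactness and Mazur's lemma, suitable convex combinations of $g_j,g_{j+1},\dots$ converge almost everywhere to some $g$ as $j\to\infty$.
Convexity and Fatou's lemma give $\Delta_g(\theta_i)\le y_i^*$ for all $i$.
The risk is lower semicontinuous in $\theta$, again by Fatou's lemma. So $g\in\GG$, and $g$ is nontrivial because $\Delta_g(0)<0$.
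\end{proof}

\section{Main results}\label{sec:main}
We first treat arbitrary estimators and the shells $S_c(r)$, distinguishing two cases:
\begin{enumerate}[label=\textbf{Case \arabic*},leftmargin=*]
\item\label{ca1} $c>c_p$.
\item\label{ca2} $0<c<c_p$.
\end{enumerate}
In both, the constants $C$ and the meaning of ``$r$ is large'' depend only on $p$ and $c$.

\medskip
\noindent\ref{ca1}.
By \eqref{eq:bp} we may write $c=a\sqrt{p-1}+b$ with $a>2/\pi$ and $b>b_p$.
Let $g\in\GG$, let $r$ be large, and put
\begin{gather*}
n=\sqrt{\log r},\qquad n_1=\sqrt{p-1}\,n,\qquad s=r+cn,\qquad\rho=r+an_1=s-bn,\\
I=\int_{\|x\|\le r}\|g\|^2\rd x,\qquad V=\int_{S_c(r)}\bigl(\|g\|+\|g\|^2\bigr)\rd x .
\end{gather*}
We shall bound $I$ in terms of $V$.
Let $g_1$, $g_2$, $g_3$ be $g$ multiplied by the indicators of $\{\|x\|\le r\}$, $S_c(r)$ and $\{\|x\|\ge s\}$, respectively.
Fix a smooth, spherically symmetric probability density $\kappa$ supported in the unit ball.
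Let $q_j(x)$ be the mean of $\kappa*\|g_j\|^2+2\dv(\kappa*g_j)$ over the sphere of radius $\|x\|$, and let $D_j(t)=(q_j*f_p)(te_1)$. Then
\[
D_j=\ell_j*f,\qquad\text{where }\ \ell_j(t)=\int_{\RR^{p-1}}q_j(t,y)f_{p-1}(y)\rd y .
\]
By \eqref{eq:conv}, $D=D_1+D_2+D_3$ is the spherical mean of $\kappa*\Delta_g$, so $D\le0$.
From \eqref{eq:apriori}, Young's inequality, and the fact that the divergence of a smooth compactly supported field integrates to zero,
\begin{equation}\label{eq:D}
\int_0^{2r}|D|t^{p-1}\rd t\le Cr^{p-2},\qquad
\int_0^\infty|D_2|t^{p-1}\rd t\le CV,\qquad
\int_0^\infty D_1t^{p-1}\rd t=\frac I{|\Sph|}.
\end{equation}
Let $J=\int_0^\infty|D_1|t^{p-1}\rd t$, which is finite.
The last relation in \eqref{eq:D} shows that $I\le CJ$ and $J\le2\int_0^\infty(D_1)_+t^{p-1}\rd t$.
Since $D_1\le|D_2|+|D_3|$,
\begin{equation}\label{eq:J}
J\le2T_1+2T_3+CV,\qquad T_1=\int_\rho^\infty|D_1|t^{p-1}\rd t,\quad T_3=\int_0^\rho|D_3|t^{p-1}\rd t .
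\end{equation}

To apply Theorem \ref{thm:upper} we need pointwise bounds on $q_1$ and $q_3$.
The means of $\kappa(\cdot-z)$ and $\|\nabla\kappa(\cdot-z)\|$ over the sphere of radius $t$ are at most $C(1+t)^{1-p}$, and they vanish unless $|\|z\|-t|\le1$.
By the Cauchy--Schwarz inequality, for $\|x\|=t$,
\[
|q_j(x)|\le C(Y_j+Y_j^{1/2}),\qquad Y_j=(1+t)^{1-p}\int_{|\|z\|-t|\le1}\|g_j(z)\|^2\rd z .
\]
Here $Y_1\le C(1+t)^{1-p}J$, and $Y_3\le C/(1+t)$ by \eqref{eq:apriori}.
Also $q_1(x)=0$ for $\|x\|>r+1$, and $q_3(x)=0$ for $\|x\|<s-1$. Therefore
\begin{equation}\label{eq:ell}
|\ell_1(t)|\le C(1+J)(1+|t|)^{-(p-1)/2},\qquad\sup|\ell_3|\le\sup|q_3|\le Cr^{-1/2}.
\end{equation}

Apply Theorem \ref{thm:upper}, with $n_1$ in place of $n$, to $\lambda(t)=\ell_1(r+1+t)$ and $h(x)=D_1(r+1+x)$.
Split both integrals defining $N$ at $-r/2$. Since $e^{-n_1^2/2}=r^{-(p-1)/2}$, \eqref{eq:ell} gives
\[
N\le Cr^{1-p}J+C(1+J)\bigl(r^{1-p}+e^{-r/2}\bigr)\le C(1+J)r^{1-p}.
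\]
As $a>\psi'(0)$, we can fix $\eta>0$ with $\psi(\eta)<a\eta$. Then
\begin{equation}\label{eq:T1}
\begin{split}
T_1&\le Ne^{n_1^2\psi(\eta)+Cn}\int_{an_1-1}^\infty(r+1+x)^{p-1}e^{-n_1\eta x}\rd x\\
&\le(1+J)\exp\bigl[-n_1^2\{a\eta-\psi(\eta)\}+Cn\bigr].
\end{split}
\end{equation}

We turn to $T_3$. If $|t|\le s-2$ and $q_3(t,y)\ne0$, then $\|y\|^2\ge2s-3\ge2r$. So $|\ell_3(t)|\le Ce^{-r/2}$ for such $t$.
Now take $\lambda(t)=\ell_3(s-2-t)1_{\{t\le0\}}$ and $h=\lambda*f$.
The values of $\ell_3$ on $(-\infty,2-s)$ contribute at most $Ce^{-(s-2)^2/2}$ to $D_3$ on $[0,\infty)$. Hence
\[
|h(x)-D_3(s-2-x)|\le Ce^{-r/2}\qquad(x\le s-2).
\]
Apply Theorem \ref{thm:upper} with the parameter $n$. From $e^{-n^2/2}=r^{-1/2}$, $|D_3|\le|D|+|D_1|+|D_2|$, \eqref{eq:D} and \eqref{eq:ell},
\[
N\le\int_{r/2}^{2r}|D_3(t)|\rd t+\frac Cr\le\frac Cr(1+J+V).
\]
The range $0\le t\le\rho$ corresponds to $bn-2\le x\le s-2$. With $\eta=\eta_p$, \eqref{eq:bp} gives
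\begin{equation}\label{eq:T3}
\begin{split}
T_3&\le r^{p-1}N\exp\bigl[n^2\{\psi(\eta_p)-b\eta_p\}+Cn\bigr]+Cr^pe^{-r/2}\\
&\le(1+J+V)\exp\{-n^2(b-b_p)\eta_p+Cn\}.
\end{split}
\end{equation}
By \eqref{eq:J}, \eqref{eq:T1} and \eqref{eq:T3}, there is $\epsilon=\epsilon(p,c)>0$ such that $J\le r^{-\epsilon}(1+J+V)+CV$ for large $r$.
Moving $r^{-\epsilon}J$ to the left side and using $I\le CJ$, we arrive at
\begin{equation}\label{eq:final1}
I\le C(r^{-\epsilon}+V).
\end{equation}

\medskip
\noindent\ref{ca2}.
Here we may write $c=a\sqrt{p-1-2\delta}+b$ with $0<a<2/\pi$, $0<b<b_p$ and $0<\delta<1/2$.
Take a sequence with
\begin{equation}\label{eq:sparse}
r_k\to\infty,\qquad\frac{\log r_{k+1}}{\log r_k}\to\infty .
\end{equation}
After deleting finitely many terms, we may suppose that $r_1$ and all these ratios exceed any prescribed constant.
Put $s_0=1$, $s_k=r_k+c\sqrt{\log r_k}$ and $E=\bigcup_{k\ge0}[s_k,r_{k+1}]$.
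We claim that, for every nonzero finite measure $\Pi$ on $\RR$ with finite support, $m=\Pi*f$ satisfies
\begin{equation}\label{eq:hardy}
m(1)\le\int_E\frac{m'(t)^2}{m(t)}\,t^{p-1}\rd t .
\end{equation}
The right side is finite and positive, so we may scale $\Pi$ to make it equal to $4$.
Then $u=\sqrt m$ has $\int_Eu'(t)^2t^{p-1}\rd t=1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:osc}
|u(t)-u(t')|\le\min\bigl\{t^{-(p-2)/2},\,(t'-t)^{1/2}t^{-(p-1)/2}\bigr\}\quad\text{whenever }[t,t']\subset E .
\end{equation}
We prove by downward induction that
\begin{equation}\label{eq:ind}
u(s_k)\le2s_k^{-(p-2)/2}\qquad(k\ge0).
\end{equation}
For $k=0$ this is \eqref{eq:hardy}. It holds for all large $k$, because $m$ has Gaussian tails.

Assume \eqref{eq:ind} for some $k\ge1$, and write $r=r_k$, $s=s_k$, $n=\sqrt{\log r}$ and $n_1=\sqrt{p-1-2\delta}\,n$.
The intervals $[s,s+2n^2]$ and $[r-2n_1^2,r]$ are contained in $E$.
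On the first, \eqref{eq:osc} gives $u\le3r^{-(p-2)/2}$ and $|u-u(s)|\le Cnr^{-(p-1)/2}$.
So Part \ref{mix1} of Corollary \ref{cor:mix} applies to the mixture $t\mapsto m(s-t)$ with $\beta\le Cnr^{2-p}$. It yields, for some $\epsilon=\epsilon(b,p)>0$,
\begin{equation}\label{eq:mass}
\Pi([s-bn,\,s+n^2/2])\le Cnr^{-\epsilon}.
\end{equation}
On the second interval, $|u-u(r)|\le d=Cnr^{-(p-1)/2}$.
Apply Part \ref{mix2} of the corollary to $t\mapsto m(r+t)$, with $n_1$, $\epsilon/(2p)$ and $cn$ in place of $n$, $\epsilon$ and $L$. This time
\[
\beta\le r^{(p-1)/2-\delta}\{2du(r)+d^2\}\le\tfrac12m(r)+Cn^2r^{-2\delta}.
\]
The interval $[r+an_1,r+n_1^{3/2}]$ is contained in the one in \eqref{eq:mass}. Hence
\[
m(r)\le\tfrac12m(r)+Cn^2r^{-2\delta}+Cnr^{-\epsilon/2}+4r^{2-p}.
\]
Thus $u(r_k)\le r_k^{-\epsilon'}$ for some $\epsilon'=\epsilon'(p,c)>0$.
By the choice of the sequence, $r_k^{-\epsilon'}\le s_{k-1}^{-(p-2)/2}$.
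Now \eqref{eq:osc} on $[s_{k-1},r_k]$ gives \eqref{eq:ind} for $k-1$, and \eqref{eq:hardy} is proved.

Next let $\Pi$ be a nonzero finite measure on $\RR^p$ with finite support, and let $m=\Pi*f_p$.
Apply \eqref{eq:hardy} to $t\mapsto m(t\omega)$ and integrate over $\omega\in\Sph$ to obtain
\[
|\Sph|f_p(e_1)\,\Pi(\{0\})\le\int_\Sph m(\omega)\rd\omega\le\int_{\|x\|\in E}\frac{\|\nabla m\|^2}m\rd x .
\]
Lemma \ref{lem:dual} provides a nontrivial $g\in\GG$ which vanishes on every $S_c(r_k)$.
Averaging and smoothing as in Section \ref{sec:review} turn it into a smooth nontrivial minimax estimator $\hat\theta_\phi$ with \ref{ds1}, at the cost of at most one unit at each edge of each shell.
To recover these units for large $k$, run the construction with $r_k-1$ in place of $r_k$ and some $c'\in(c,c_p)$ in place of $c$.

The two cases together prove our main theorem.

\begin{thm}\label{thm:main}
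Let $p\ge3$, and let $c_p$ be given by \eqref{eq:cp} and \eqref{eq:etap}.
\begin{enumerate}
\item\label{main1} Let $c>c_p$. There are positive $C$, $\epsilon$ and $r_0$, depending only on $p$ and $c$, such that every minimax estimator $X+g(X)$ satisfies
\[
\int_{\|x\|\le r}\|g\|^2\rd x\le C\Bigl\{r^{-\epsilon}+\int_{S_c(r)}\bigl(\|g\|+\|g\|^2\bigr)\rd x\Bigr\}\qquad\text{for all }r\ge r_0 .
\]
In particular, no nontrivial estimator with \textbf{\textup{SH}}$(c)$ is minimax.
\item\label{main2} Let $0<c<c_p$, and let $(r_k)$ satisfy \eqref{eq:sparse}. There is a nontrivial, infinitely differentiable minimax estimator $\hat\theta_\phi$ with \ref{ds1} which equals $X$ on $S_c(r_k)$ for all large $k$.
\end{enumerate}
\end{thm}

We now restrict attention to estimators with $x^\T g(x)\le0$. This class contains every $\hat\theta_\phi$ with $\phi\ge0$, and every estimator with $\|\hat\theta(x)\|\le\|x\|$.
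Here the effects of the shells accumulate, and general shells can be handled.
Let $0=s_0<r_1<s_1<r_2<\cdots$, assume that $L_k=s_k-r_k\to\infty$, and put
\begin{equation}\label{eq:sigma}
\sigma=\limsup_{k\to\infty}\frac{L_1^2+\dots+L_k^2}{2\log s_k}.
\end{equation}
Constants may now depend on the sequence. There are again two cases:
\begin{enumerate}[label=\textbf{Case \arabic*},leftmargin=*,start=3]
\item\label{ca3} $\sigma>p-2$.
\item\label{ca4} $\sigma<p-2$, and $r_{k+1}-s_k\ge1$ for all $k\ge0$.
\end{enumerate}

\noindent\ref{ca3}.
Suppose that a nontrivial $g\in\GG$ with $x^\T g(x)\le0$ vanishes on all the shells $r_k<\|x\|<s_k$.
Passing to $\bar g$, we obtain a nontrivial minimax $\hat\theta_\phi$ with $\phi\ge0$ which equals $X$ on these shells.
We compute its bias in polar coordinates, using
\[
\int_{-1}^1ve^{zv}(1-v^2)^{(p-3)/2}\rd v=\frac z{p-1}\int_{-1}^1e^{zv}(1-v^2)^{(p-1)/2}\rd v .
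\]
The function $M$ of Section \ref{sec:review} becomes $M(t)=\int K(t,\rho)\,\nu(\mathrm d\rho)$. Here $\nu(\mathrm d\rho)$ is a positive multiple of $\phi(\rho^2)\rho^{p-1}\rd\rho$, $K(t,\rho)=e^{-(\rho-t)^2/2}B(t,\rho)$, and
\[
B(t,\rho)=t^p\int_0^2e^{-t\rho v}\{v(2-v)\}^{(p-1)/2}\rd v=\int_0^{2t}e^{-\rho y}\{y(2t-y)\}^{(p-1)/2}\rd y .
\]
Thus $M>0$, and \eqref{eq:flux} holds. The two expressions for $B$ show that $t^{-p}B$ decreases and $B$ increases in $t$.

Consider one of the intervals $(r,s)=(r_k,s_k)$ with $r\ge p$ and $L=s-r\ge3$, and let $t=r+2$.
Then $\partial_tK\le(\rho-t+p/t)K\le(\rho-r-1)K$. Since $M'(t)\ge0$ and $\nu((r,s))=0$,
\[
M(t)\le\int(\rho-r)K(t,\rho)\,\nu(\mathrm d\rho)\le\int_{\rho\ge s}(\rho-r)K(t,\rho)\,\nu(\mathrm d\rho).
\]
For $\rho\ge s$ we have $\rho-r\le Le^{\rho-s}$ and
\[
K(t,\rho)\le e^{-(L-2)^2/2-(L-2)(\rho-s)}K(s,\rho).
\]
Hence $M(r)\le M(t)\le Le^{-(L-2)^2/2}M(s)$.
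Multiplying these inequalities from some index $k_0$ on, and using \eqref{eq:flux}, we get
\[
\sum_{j=k_0}^k\Bigl\{\frac{(L_j-2)^2}2-\log L_j\Bigr\}\le\log\frac{M(s_k)}{M(r_{k_0})}\le(p-2)\log s_k+O(1).
\]
As $L_j\to\infty$, this implies $\sigma\le p-2$, a contradiction.

\medskip
\noindent\ref{ca4}.
Let $\langle x\rangle=\min\{\max(x,0),1\}$. For a small $A_0>0$ put
\[
A_k=A_0\exp\Bigl\{\sum_{j=1}^k\bigl(L_j^2/2+3L_j+2\bigr)\Bigr\}.
\]
Since $\sigma<p-2$ and $L_j\to\infty$, we have $A_k\le CA_0s_k^{p-2}$ for $k\ge1$.
Set $F=0$ on each $(r_k,s_k)$. On $[s_k,r_{k+1}]$ set
\begin{equation}\label{eq:F}
\begin{split}
F(t)&=A_k\,\langle4(r_{k+1}-t)\rangle\,G_k(t),\\
G_k(t)&=\langle4(t-r_{k+1})+3\rangle+
\begin{cases}(t/r_1)^p&k=0,\\ \langle4(t-s_k)\rangle+1-(s_k/t)^{p-2}&k\ge1,\end{cases}
\end{split}
\end{equation}
and define $\phi(t^2)=t^{2-p}F(t)$.
The function $F$ is continuous, and it is positive inside each $[s_k,r_{k+1}]$.
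On $[0,r_1]$ we have $F\le CA_0t^p$ and $|F'|\le CA_0t^{p-1}$. Beyond $r_1$ we have $F+|F'|\le CA_0t^{p-2}$.
So \ref{ds1} holds, and $0\le\phi(w)\le w$ if $A_0$ is small.

Let $U_0=\emptyset$, $U_k=[s_k,s_k+\frac14]$ for $k\ge1$, and
\[
V_k=[r_{k+1}-\tfrac34,\,r_{k+1}-\tfrac12],\qquad Z_k=[r_{k+1}-\tfrac14,\,r_{k+1}].
\]
If $A_0$ is small, then $2G_k'-A_kt^{1-p}G_k^2\ge8(1_{U_k}+1_{V_k})$ almost everywhere on $[s_k,r_{k+1}]$.
For $k\ge1$ this follows from $G_k\le3$ and $9A_k\le2(p-2)s_k^{p-2}$. For $k=0$ it follows from $G_0\le Ct^p$.
The factor $\langle4(r_{k+1}-t)\rangle$ lies in $[0,1]$, equals $1$ off $Z_k$, and has slope $-4$ on $Z_k$. Hence, almost everywhere on $[s_k,r_{k+1}]$,
\[
2F'-t^{1-p}F^2\ge8A_k\bigl(1_{U_k}+1_{V_k}-3\cdot1_{Z_k}\bigr).
\]
Fix $\theta$ and let $Q(t)=\int_\Sph f_p(t\omega-\theta)\rd\omega$, which is a normal mixture in $t$. By \eqref{eq:sure},
\begin{equation}\label{eq:gain}
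p-\EE_\theta\bigl[\|\hat\theta_\phi-\theta\|^2\bigr]\ge8\sum_{k\ge0}\Bigl\{A_k\int_{V_k}Q+A_{k+1}\int_{U_{k+1}}Q-3A_k\int_{Z_k}Q\Bigr\}.
\end{equation}
The regrouping is justified because $A_k\le Cs_k^{p-2}$ for $k\ge1$ and $Q$ has Gaussian tails.
With $d=L_{k+1}+1/4$, we have $V_k=Z_k-1/2$ and $U_{k+1}=Z_k+d$.
Use \eqref{eq:holder} with $t_0=t-1/2$ and $t_1=t+d$, so that $1-\alpha=1/(1+2d)$. Since $x^\alpha y^{1-\alpha}\le x+y$,
\[
3Q(t)\le Q(t-\tfrac12)+3^{1+2d}e^{d(1+2d)/4}Q(t+d)\le Q(t-\tfrac12)+\frac{A_{k+1}}{A_k}Q(t+d).
\]
Integration over $Z_k$ shows that every term in \eqref{eq:gain} is nonnegative, so $\hat\theta_\phi$ is minimax.
We have proved the following theorem.

\begin{thm}\label{thm:shrink}
Let $p\ge3$ and $0=s_0<r_1<s_1<\cdots$ with $s_k-r_k\to\infty$, and let $\sigma$ be given by \eqref{eq:sigma}.
\begin{enumerate}
\item If $\sigma>p-2$, then no nontrivial estimator with $x^\T g(x)\le0$ which equals $X$ on all the shells $r_k<\|x\|<s_k$ is minimax.
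\item If $\sigma<p-2$ and $r_{k+1}-s_k\ge1$ for all $k\ge0$, then the estimator $\hat\theta_\phi$ given by \eqref{eq:F} is minimax for small $A_0>0$. It satisfies \ref{ds1} and $0\le\phi(w)\le w$. For $t>0$, $\phi(t^2)=0$ exactly when $t\in\bigcup_k[r_k,s_k]$.
\end{enumerate}
\end{thm}

\begin{remark}
For the shells $S_c(r_k)$ with \eqref{eq:sparse}, we have $\sigma=c^2/2$, and every sequence tending to infinity has a subsequence satisfying \eqref{eq:sparse}.
So the threshold for \textbf{SH}$(c)$ among estimators which only shrink is $\sqrt{2(p-2)}$.
By \eqref{eq:bp} and convexity, $b_p=\min_{\eta>0}\{p-2+\psi(\eta)\}/\eta$. Lemma \ref{lem:psi} gives $\eta^2/2<\psi(\eta)<(\eta^2+1)/2$, and hence
\[
\sqrt{2(p-2)}<c_p-\frac2\pi\sqrt{p-1}<\sqrt{2p-3}.
\]
For $\sqrt{2(p-2)}<c<c_p$, therefore, nontrivial minimax estimators with \textbf{SH}$(c)$ exist, but each of them moves some observations away from the origin.
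The theorems do not decide the boundary values $c=c_p$ and $\sigma=p-2$.
\end{remark}

\begin{remark}
Part \ref{main1} of Theorem \ref{thm:main} does not require exact debiasing. A nontrivial estimator fails to be minimax as soon as, for some $c>c_p$,
\[
\liminf_{r\to\infty}\ r^{p-1}\sqrt{\log r}\sup_{x\in S_c(r)}\|g(x)\|=0 .
\]
In the other direction, none of the minimax estimators in Theorems \ref{thm:main} and \ref{thm:shrink} satisfies $\hat\Delta_\phi\le0$.
Indeed, a nondecreasing $F$ with $F(0)=0$ which vanishes at arbitrarily large points is identically zero.
\end{remark}

\end{document}
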